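# Distributed Mirror Descent with Integral Feedback on Dynamic Networks: Exponential Convergence and Sharp Gain Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization, agents that each know one summand of an objective try to agree on its minimizer. Sun and Shahrampour proved that distributed mirror descent with integral feedback does so at a locally exponential rate on a fixed undirected graph, when the local costs are convex and their sum is strongly convex. They left dynamic networks and delays open. We extend their theorem, with explicit rates, to time-varying balanced digraphs with small delays that are connected only on average over windows of length $T$. The outcome depends on the gain of the integral term. We determine exactly which gains are stable on every such network, however often the agents are replicated. For a given window length, a gain of order $T^{-2}$ always suffices, and this order is optimal. We also prove global exponential convergence, and show that it can fail at every gain for the entropy mirror map.

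## 1 Introduction

Many estimation and learning tasks ask a network of agents to minimize a sum of private costs. Local gradient steps combined with averaging leave a persistent disagreement unless the step-size vanishes. *Integral feedback* removes this error by accumulating the disagreement and feeding it back.

Sun and Shahrampour (2020a) combined integral feedback with mirror descent and proved asymptotic convergence. Sun and Shahrampour (2020b) then obtained a local exponential rate by linearization, and asked about dynamic networks and delays. Later work includes rates certified by semidefinite programming for a discrete-time variant (Sun et al., 2021), stochastic and preconditioned dynamics (Borovykh et al., 2022), and gradient tracking for general mirror maps (Qiu et al., 2026). These papers work with a fixed graph.

More is known in Euclidean geometry. Kia et al. (2015, Proposition 4) prove exponential convergence under switching among balanced digraphs, provided each graph is strongly connected, each local cost is strongly convex, and the coupling is strong enough. Li et al. (2021) reach jointly connected digraphs through passivity, again for strongly convex local costs. They obtain asymptotic convergence under an upper bound on the coupling, and an exponential rate when the graph is strongly connected. Li and Nagahara (2024) need only the sum to be strongly convex, on a fixed graph. Hatanaka et al. (2018) treat constant delays for a related scheme. Euclidean gradient tracking, which transmits two vectors per agent, converges linearly on jointly connected graphs (Nedić et al., 2017).

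In this work we allow a general mirror map, merely convex local costs, joint connectivity and time-varying delays together. Let $\gamma$ be the integral gain; the original algorithm has $\gamma=1$.

- Theorem 2 gives local exponential convergence on dynamic networks with explicit rates. It contains the theorem of Sun and Shahrampour (2020b) and assumes nothing more about the costs. Theorem 3 gives global versions.
- Theorem 8 shows that both gain conditions in Theorem 2 are sharp. One is an exact eigenvalue threshold $\gamma^\star$. The other has the optimal order $T^{-2}$.

Our dissipation inequality adapts the multiplier argument of Zames and Falb (1968) to Bregman geometry, following the passivity viewpoint of Li et al. (2021). The lower bounds use slowly rotating projections, which lose almost no energy. This mechanism is familiar from the quantum Zeno effect (Aharonov and Vardi, 1980) and from persistently excited gradient flows (Chitour et al., 2021). We realize it with graph Laplacians.

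## 2 Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product and $A^\dagger$ for the pseudo-inverse. Let $\Pi_n=I_n-\frac1n\mathbf 1\mathbf 1^\top$. Bold vectors stack the variables of the agents. For $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$, put $\bar x=\frac1n\sum_i x_i$ and $\mathbf x_\perp=\mathbf x-\mathbf 1\otimes\bar x$. For differentiable $h$, put $\mathcal D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$.

### 2.1 Distributed Optimization

Let $\mathcal X\subseteq\mathbb R^d$ be open and convex, and let $n\ge2$. The task is

$$\min_{x\in\mathcal X}\ F(x)=\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and differentiable on $\mathcal X$.

**Assumption 2.** $F$ is $n\mu$-strongly convex for some $\mu>0$ and has a minimizer $x^\star\in\mathcal X$.

### 2.2 Network Settings

The Laplacian at time $t$ is $\mathcal L(t)=\mathcal L_0+\mathcal L_1(t)$. The *backbone* $\mathcal L_0$ is the Laplacian of a fixed undirected graph. It may be disconnected, and the choice $\mathcal L_0=0$ is allowed. The variable part has measurable weights $a_{ij}(t)\ge0$ and acts by $[\mathcal L_1u]_i=\sum_j a_{ij}(u_i-u_j)$.

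**Assumption 3.** The weights are balanced: $\sum_j a_{ij}(t)=\sum_j a_{ji}(t)$. There are $\bar a,T,\lambda>0$ such that $[\mathcal L(t)]_{ii}\le\bar a$ and

$$\frac1T\int_t^{t+T}u^\top\mathcal L(s)u\,ds\ge\lambda|u|^2\qquad\text{for all }t\ge0,\ u\perp\mathbf 1.\tag{2}$$

Balance gives $u^\top\mathcal L_1u=\frac12\sum_{i,j}a_{ij}(u_i-u_j)^2$, and similarly for $\mathcal L$. Hence $0\le u^\top\mathcal Lu\le2\bar a|u|^2$ and $\lambda\le2\bar a$.

The variable links may have measurable delays $\tau_{ij}(t)\in[0,\tau]$. We require, as part of Assumption 3, that at each time the links sharing any given delay value form a balanced graph. This covers digraphs with a common delay and undirected graphs with $\tau_{ij}=\tau_{ji}$.

### 2.3 Mirror Descent

Mirror descent follows $\dot z=-\nabla F(x)$ with $x=\nabla\phi^\star(z)$, where $\phi^\star$ is the conjugate of a distance generating function $\phi$.

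**Assumption 4.** $\phi$ is differentiable and $\mu_\phi$-strongly convex on $\mathcal X$, and $\nabla\phi(\mathcal X)=\mathbb R^d$.

Thus $\nabla\phi^\star=(\nabla\phi)^{-1}$ is $\mu_\phi^{-1}$-Lipschitz. Surjectivity matters only for global statements. For local statements we use the following assumption.

**Assumption 5.** The functions $f_i$ and $\phi$ are twice continuously differentiable near $x^\star$.

### 2.4 Distributed Mirror Descent with Integral Feedback

Write $f(\mathbf x)=\sum_i f_i(x_i)$, $\phi(\mathbf x)=\sum_i\phi(x_i)$ and $\mathbf L=\mathcal L\otimes I_d$, and define $\mathbf L_0,\mathbf L_1$ likewise. For a gain $\gamma>0$, the algorithm is

$$\begin{aligned}
\dot{\mathbf z}&=-\nabla f(\mathbf x)-\mathbf y-\mathbf L_0\mathbf x-\mathbf v,\qquad
\dot{\mathbf y}=\gamma(\mathbf L_0\mathbf x+\mathbf v),\qquad \mathbf x=\nabla\phi^\star(\mathbf z),\\
v_i(t)&=\sum_j a_{ij}(t)\,(x_i-x_j)\big(t-\tau_{ij}(t)\big).
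\end{aligned}\tag{3}$$

Solutions are absolutely continuous, and $\mathbf x(t)=\mathbf x(0)$ for $t<0$. We allow any initial state with $\sum_i y_i(0)=0$, including the usual choice $\mathbf y(0)=0$. Balance gives $\sum_i v_i=0$, so $\sum_i y_i$ remains zero.

## 3 Main Results

The equilibrium of (3) is $\mathbf x^\star=\mathbf 1\otimes x^\star$, $\mathbf y^\star=-\nabla f(\mathbf x^\star)$, $\mathbf z^\star=\nabla\phi(\mathbf x^\star)$. A tilde denotes the deviation from it, and $\mathrm{err}(t)=|\tilde{\mathbf z}(t)|+|\tilde{\mathbf y}(t)|$. The equilibrium is *locally exponentially stable with rate $\rho>0$* if, for some $M$,

$$\mathrm{err}(t)\le Me^{-\rho t}\,\mathrm{err}(0)\tag{4}$$

for all $t\ge0$ whenever $\mathrm{err}(0)$ is small enough. We recall the result being improved, which our proofs do not use.

**Theorem 1 (Sun and Shahrampour, 2020b).** For a fixed connected simple undirected graph, with $\gamma=1$ and no delays, the equilibrium is locally exponentially stable.

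That theorem is proved under our assumptions on the costs and slightly more local smoothness of $\phi$. Its proof uses the matrices $\mathbf H=\nabla^2f(\mathbf x^\star)$ and $\mathbf D=\nabla^2\phi(\mathbf x^\star)^{-1}$. The same matrices determine our threshold:

$$\gamma^\star=\lambda_{\min}\big(\mathbf D(\mathbf H+\mathbf L_0)\big)=\max\{\gamma:\ \mathbf H+\mathbf L_0\succeq\gamma\mathbf D^{-1}\}\ge0.$$

It is positive if the backbone is connected, or if every $\nabla^2f_i(x^\star)$ is positive definite.

### 3.1 Coordinate Transformation

Define the moving average $(\mathcal Fu)(t)=\gamma\int_0^te^{-\gamma(t-s)}u(s)\,ds$. For a horizon $t$ and an exponent $0\le\rho\le\gamma/4$, put $\|u\|^2=\int_0^te^{2\rho s}|u(s)|^2ds$. Young's convolution inequality and direct integration give

$$\|\mathcal Fu\|\le\tfrac43\|u\|,\qquad\|e^{-\gamma s}\|^2\le1/\gamma.\tag{5}$$

Let $\mathbf g=\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)$ and $\mathbf w=-(\tilde{\mathbf y}+\gamma\tilde{\mathbf z})$. The Euclidean form of $\mathbf w$ appears in Kia et al. (2015). The network terms cancel in its derivative, leaving $\dot{\mathbf w}=\gamma(\mathbf g-\gamma\tilde{\mathbf z}-\mathbf w)$. Therefore

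$$-\tilde{\mathbf y}-\gamma\tilde{\mathbf z}=\mathbf b+\mathcal F(\mathbf g-\gamma\tilde{\mathbf z}),\qquad\mathbf b(t)=e^{-\gamma t}\mathbf w(0).\tag{6}$$

For $\epsilon\ge0$, let $\mathbf K=\mathbf L_0+\epsilon I$ and

$$h_\epsilon(\mathbf x)=f(\mathbf x)-\gamma\phi(\mathbf x)+\tfrac12\mathbf x^\top\mathbf K\mathbf x.\tag{7}$$

Put $\boldsymbol\eta=\nabla h_\epsilon(\mathbf x)-\nabla h_\epsilon(\mathbf x^\star)$, $\mathbf r=\boldsymbol\eta-\mathcal F\boldsymbol\eta$ and $\mathbf q=\mathcal F\tilde{\mathbf x}$. Since $\mathbf g-\gamma\tilde{\mathbf z}=\boldsymbol\eta-\mathbf K\tilde{\mathbf x}$, substituting (6) into (3) yields

$$\dot{\mathbf z}=-\mathbf r-\mathbf K\mathbf q-\mathbf v+\epsilon\tilde{\mathbf x}+\mathbf b.\tag{8}$$

Call a convex set $\Omega\subseteq\mathcal X$ containing $x^\star$ *regular*, with constants $\ell\ge2\bar a+\mu$ and $\ell_\phi$, if each $\nabla f_i$ is $\ell$-Lipschitz and $\nabla\phi$ is $\ell_\phi$-Lipschitz on $\Omega$. We will analyze (8) on regular sets where $h=h_\epsilon$ satisfies

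$$|\nabla h(\mathbf x)-\nabla h(\mathbf x')|^2\le2\ell\,\mathcal D_h(\mathbf x,\mathbf x')\qquad\text{for all }\mathbf x,\mathbf x'\in\Omega^n.\tag{9}$$

### 3.2 Exponential Convergence

Given $\ell$ and $\ell_\phi$, define

$$\begin{gathered}
C=\frac{36\ell}{\mu^2}+\frac{48\ell}{\mu\lambda}+\frac{108\ell^2}{\mu\lambda\mu_\phi^2}\Big(\bar aT^2+\frac{16|\mathcal L_0|}{\gamma^2}\Big),\qquad
\epsilon_0=\frac1{16C},\qquad\tau_0=\frac{\mu_\phi}{17\sqrt{\bar a\ell}},\\
\rho_0=\min\Big\{\frac1{3(T+\tau)},\ \frac{\gamma}{8C(\gamma\ell_\phi+4\ell)}\Big\},\qquad
\nu_0=\frac{\gamma\lambda^2\mu^2}{50\,\ell^2(\ell+\gamma\ell_\phi)^2}.
\end{gathered}\tag{10}$$

Note that $\epsilon_0\le\mu$ and $\rho_0,\nu_0\le\gamma/4$. When $\mathcal L_0=0$, the number $\gamma_0=\epsilon_0/\ell_\phi$ does not depend on $\gamma$. None of these formulas involves $n$ or $d$, and the delay bound $\tau_0$ does not involve $\lambda$ or $T$.

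We say that the network *fades slowly* if each $\mathcal L(t)$ is symmetric, $\mathcal L(t)\succeq\lambda\Pi_n$, and $e^{\nu_0t}\mathcal L(t)$ is nondecreasing in the semidefinite order. Links may still appear abruptly.

**Theorem 2 (Main Result).** Let Assumptions 1–5 hold, and evaluate (10) at $\ell=2(|\mathbf H|+\bar a)$ and $\ell_\phi=2|\mathbf D^{-1}|$. The equilibrium of (3) is locally exponentially stable in each of the following cases:

- **(a)** $\gamma\le\gamma^\star$ and $\tau\le\tau_0$, with rate $\rho_0$;
- **(b)** $\mathcal L_0=0$, $\gamma\le\gamma_0$ and $\tau\le\tau_0$, with rate $\rho_0$;
- **(c)** $\gamma$ is arbitrary, $\tau=0$ and the network fades slowly, with rate $\nu_0$.

Theorem 1 is case (c) with constant $\mathcal L$ and $\gamma=1$. Case (b) applies even if no local cost is strongly convex and the graph is never connected.

**Proof.** We use Lemmas 4 and 7, proved below. Every sufficiently small closed ball $\Omega$ around $x^\star$ is regular. In cases (a) and (b), the matrix

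$$\nabla^2h_{\epsilon_0}(\mathbf x^\star)=\mathbf H+\mathbf L_0+\epsilon_0I-\gamma\mathbf D^{-1}$$

lies strictly between $0$ and $\ell I$. The same holds near $\mathbf x^\star$, so Lemma 4 gives (9) after shrinking $\Omega$.

In all three cases, Lemma 7 now gives (4) for as long as $\mathbf x$ stays in $\Omega^n$. If $M\,\mathrm{err}(0)/\mu_\phi$ is less than the radius of $\Omega$, this bound prevents $\mathbf x$ from reaching the boundary. ∎

The same estimates give convergence from arbitrary initial states.

**Theorem 3.** Let Assumptions 1–4 hold.

- **(a)** Suppose that $\mathcal X=\mathbb R^d$, each $\nabla f_i$ is $\ell_f$-Lipschitz, and $\nabla\phi$ is $\ell_\phi$-Lipschitz. Put $\ell=2(\ell_f+\bar a)$. If $h_{\epsilon_0}$ is convex and $\tau\le\tau_0$, then (4) holds with $\rho=\rho_0$ for every initial state. The convexity condition is automatic when $\mathcal L_0=0$ and $\gamma\le\gamma_0$.
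- **(b)** Suppose that $\nabla f_i$ and $\nabla\phi$ are locally Lipschitz and $h_0$ is convex on $\mathcal X^n$. For every $R$ there are $M,\rho,\bar\tau>0$ such that (4) holds whenever $\mathrm{err}(0)\le R$ and $\tau\le\bar\tau$. They depend on the variable links only through $\bar a,T,\lambda$.

**Proof.** (a) We have $0\le\mathcal D_{h_{\epsilon_0}}(\mathbf x,\mathbf x')\le\frac\ell2|\mathbf x-\mathbf x'|^2$ everywhere. Apply Lemmas 4 and 7 with $\Omega=\mathbb R^d$. For the last claim, $\frac{\epsilon_0}2|\mathbf x|^2-\gamma\phi(\mathbf x)$ is convex when $\gamma\ell_\phi\le\epsilon_0$.

(b) Whenever Lemma 5 applies with $\rho=\epsilon=0$, its function $V\ge\mathcal D_{\phi^\star}(\mathbf z,\mathbf z^\star)$ satisfies

$$V(t)\le\frac{R^2}{2\mu_\phi}+\frac{|\mathbf w(0)|^2}{2\gamma\mu}+\frac{|\mathbf w(0)|}{\gamma}\sup_{s\le t}\sqrt{2V(s)/\mu_\phi}.$$

Hence $V\le R'$ for a number $R'$ depending only on $R,\gamma,\mu,\mu_\phi$.

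The finite convex function $\mathcal D_{\phi^\star}(\cdot,z^\star)$ has a unique minimizer, so its sublevel set at level $R'+1$ is compact. Let $\Omega$ be the convex hull of the image of this set under $\nabla\phi^\star$. It is a compact subset of $\mathcal X$, hence regular for large $\ell,\ell_\phi$. For large $\ell$, Lemma 4 on a relatively compact convex neighborhood of $\Omega^n$ gives (9).

Set $\bar\tau=\tau_0$. The bound $V\le R'$ keeps $\mathbf x$ in $\Omega^n$ for all time, and Lemma 7 applies. ∎

We now prove the lemmas. The first is a standard argument (Nesterov, 2004, Theorem 2.1.5), adapted to a restricted domain.

**Lemma 4.** Suppose that $0\le\mathcal D_h(\mathbf x,\mathbf x')\le\frac\ell2|\mathbf x-\mathbf x'|^2$ on a set $\mathcal U\supseteq\Omega^n$. Suppose also that $\mathbf u=\mathbf x-(\nabla h(\mathbf x)-\nabla h(\mathbf x'))/\ell$ lies in $\mathcal U$ for all $\mathbf x,\mathbf x'\in\Omega^n$. Then (9) holds.

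**Proof.** We have

$$0\le\mathcal D_h(\mathbf u,\mathbf x')=\mathcal D_h(\mathbf x,\mathbf x')+\langle\nabla h(\mathbf x)-\nabla h(\mathbf x'),\mathbf u-\mathbf x\rangle+\mathcal D_h(\mathbf u,\mathbf x).$$

The last two terms sum to at most $-|\nabla h(\mathbf x)-\nabla h(\mathbf x')|^2/(2\ell)$. ∎

For $h=h_\epsilon$, define

$$\begin{aligned}
S&=\gamma^{-1}\mathcal F\big[\mathcal D_h(\mathbf x^\star,\mathbf x)\big],& V&=\mathcal D_\phi(\mathbf x^\star,\mathbf x)+S+\frac{\mathbf q^\top\mathbf K\mathbf q}{2\gamma},\\
Q&=\tilde{\mathbf x}^\top\mathbf L_1\tilde{\mathbf x},&\mathcal E&=\frac{|\mathbf r|^2}{2\ell}+\mathbf q^\top\mathbf K\mathbf q+Q+\epsilon|\tilde{\mathbf x}|^2+\frac{|\mathbf b|^2}\ell,
\end{aligned}$$

and put $E=\|\sqrt{\mathcal E}\|$. In the rest of this subsection, $c$ denotes constants depending only on $\mu,\mu_\phi,\ell,\ell_\phi,\bar a,\lambda,T,\gamma$.

**Lemma 5.** Let $\Omega$ be regular, let $\epsilon\le\epsilon_0$ and $\tau\le\tau_0$, and assume (9). Suppose that $\mathbf x$ stays in $\Omega^n$ on $[0,t]$. Then $V\ge\frac{\mu_\phi}2|\tilde{\mathbf x}|^2$. For $0\le\rho\le\rho_0$, we have $\|\dot{\mathbf z}\|\le3\sqrt\ell\,E$ and

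$$e^{2\rho t}V(t)+\frac{E^2}2\le V(0)+\int_0^te^{2\rho s}\Big(2\rho V+2\epsilon|\tilde{\mathbf x}|^2+\frac{|\mathbf b|^2}\ell+|\tilde{\mathbf x}||\mathbf b|\Big)ds.\tag{11}$$

**Proof.** By (9), $S\ge0$, which gives the lower bound on $V$. Since $\mathcal D_\phi(\mathbf x^\star,\mathbf x)=\mathcal D_{\phi^\star}(\mathbf z,\mathbf z^\star)$, its derivative is $\langle\tilde{\mathbf x},\dot{\mathbf z}\rangle$. We treat the terms of (8) in turn.

*The memory terms.* Fix a time $s$, and let $\theta$ be an exponential random variable with rate $\gamma$. Put $\mathbf X=\mathbf x(s-\theta)$ if $\theta\le s$, and $\mathbf X=\mathbf x^\star$ otherwise. Then

$$\mathbf r=\mathbb E[\nabla h(\mathbf x)-\nabla h(\mathbf X)],\qquad\dot S=\mathcal D_h(\mathbf x^\star,\mathbf x)-\mathbb E\,\mathcal D_h(\mathbf x^\star,\mathbf X).$$

Take expectations in the three-point identity

$$\langle\tilde{\mathbf x},\nabla h(\mathbf x)-\nabla h(\mathbf X)\rangle=\mathcal D_h(\mathbf x^\star,\mathbf x)-\mathcal D_h(\mathbf x^\star,\mathbf X)+\mathcal D_h(\mathbf x,\mathbf X).$$

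By (9) and Jensen's inequality, $\langle\tilde{\mathbf x},\mathbf r\rangle\ge\dot S+|\mathbf r|^2/(2\ell)$. Moreover, $\dot{\mathbf q}=\gamma(\tilde{\mathbf x}-\mathbf q)$ gives

$$\langle\tilde{\mathbf x},\mathbf K\mathbf q\rangle=\frac d{ds}\frac{\mathbf q^\top\mathbf K\mathbf q}{2\gamma}+\mathbf q^\top\mathbf K\mathbf q.$$

*The network term.* Let $\omega_j(s)=\max_{0\le u\le\tau}|x_j(s-u)-x_j(s)|$. Using balance separately for each delay value,

$$\langle\tilde{\mathbf x},\mathbf v\rangle-Q=\sum_{i,j}a_{ij}\big\langle x_j(s)-x_i(s),\ x_j(s-\tau_{ij})-x_j(s)\big\rangle.$$

Also $|v_i|\le\sum_j a_{ij}(|x_i-x_j|+\omega_i+\omega_j)$. Cauchy–Schwarz therefore gives

$$\langle\tilde{\mathbf x},\mathbf v\rangle\ge Q-\sqrt{2\bar aQ}\,|\omega|,\qquad|\mathbf v|\le\sqrt{2\bar aQ}+2\bar a|\omega|.$$

*Combining the terms.* Each of $|\mathbf K|$, $2\bar a$ and $\epsilon$ is at most $\ell$. From (8) we obtain

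$$\begin{aligned}
|\dot{\mathbf z}|&\le\sqrt{6\ell\mathcal E}+2\bar a|\omega|,\\
\dot V&\le-\mathcal E+\sqrt{2\bar a\mathcal E}\,|\omega|+2\epsilon|\tilde{\mathbf x}|^2+|\mathbf b|^2/\ell+|\tilde{\mathbf x}||\mathbf b|.
\end{aligned}\tag{12}$$

Since $\omega_j(s)\le\int_0^\tau|\dot x_j(s-u)|\,du$, Minkowski's inequality gives $\|\omega\|\le\tau e^{\rho\tau}\|\dot{\mathbf x}\|\le2\tau\|\dot{\mathbf z}\|/\mu_\phi$. By the choice of $\tau_0$,

$$\sqrt{2\bar a}\,\|\omega\|\le\frac{\|\dot{\mathbf z}\|}{6\sqrt\ell}.$$

The first line of (12) now gives $\|\dot{\mathbf z}\|\le\frac65\sqrt{6\ell}\,E\le3\sqrt\ell\,E$. Hence $\sqrt{2\bar a}\,\|\omega\|\le E/2$. Integrating the second line against $e^{2\rho s}$ proves (11). ∎

**Lemma 6.** In the setting of Lemma 5, if $t\ge T$, then $\|\tilde{\mathbf x}\|^2\le CE^2+c\,|\tilde{\mathbf x}(0)|^2$.

**Proof.** *The average.* Put $\xi=\sqrt n\,|\bar x-x^\star|$, so that $|\tilde{\mathbf x}|^2=\xi^2+|\mathbf x_\perp|^2$. Convexity and smoothness give

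$$\langle\nabla f_i(x_i),\bar x-x^\star\rangle\ge f_i(\bar x)-f_i(x^\star)-\tfrac\ell2|x_i-\bar x|^2.$$

Sum over $i$ and use $\sum_i\dot z_i=-\sum_i\nabla f_i(x_i)$. This yields $\xi|\dot{\mathbf z}|\ge\frac\mu2\xi^2-\frac\ell2|\mathbf x_\perp|^2$, and therefore

$$|\tilde{\mathbf x}|^2\le\frac{3\ell}\mu|\mathbf x_\perp|^2+\frac4{\mu^2}|\dot{\mathbf z}|^2.\tag{13}$$

*The disagreement.* Let $J\subseteq[0,t]$ be an interval of length $T$, and let $\hat{\mathbf x}$ be the time average of $\tilde{\mathbf x}$ over $J$. By (2),

$$\lambda T|\hat{\mathbf x}_\perp|^2\le\int_J\hat{\mathbf x}^\top\mathbf L\hat{\mathbf x}\le2\int_J\tilde{\mathbf x}^\top\mathbf L\tilde{\mathbf x}+4\bar a\int_J|\tilde{\mathbf x}-\hat{\mathbf x}|^2.$$

We also have $\int_J|\mathbf x_\perp|^2\le T|\hat{\mathbf x}_\perp|^2+\int_J|\tilde{\mathbf x}-\hat{\mathbf x}|^2$. Poincaré's inequality bounds the last integral by $(T/\pi)^2\int_J|\dot{\mathbf x}|^2$. Since $\lambda\le2\bar a$,

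$$\int_J|\mathbf x_\perp|^2\le\frac2\lambda\int_J\tilde{\mathbf x}^\top\mathbf L\tilde{\mathbf x}+\frac{\bar aT^2}\lambda\int_J|\dot{\mathbf x}|^2.$$

Cover $[0,t]$ by such intervals so that almost every point lies in at most two. On each of them, $e^{2\rho s}$ varies by a factor of at most $2$. Thus

$$\|\mathbf x_\perp\|^2\le\frac8\lambda\int_0^te^{2\rho s}\,\tilde{\mathbf x}^\top\mathbf L\tilde{\mathbf x}\,ds+\frac{4\bar aT^2}\lambda\|\dot{\mathbf x}\|^2.$$

*The backbone.* We have $\tilde{\mathbf x}^\top\mathbf L\tilde{\mathbf x}\le2\mathcal E+2|\mathcal L_0||\tilde{\mathbf x}-\mathbf q|^2$ and $\tilde{\mathbf x}-\mathbf q=e^{-\gamma s}\tilde{\mathbf x}(0)+\gamma^{-1}\mathcal F\dot{\mathbf x}$. By (5),

$$\|\mathbf x_\perp\|^2\le\frac{16}\lambda E^2+\frac4\lambda\Big(\bar aT^2+\frac{16|\mathcal L_0|}{\gamma^2}\Big)\|\dot{\mathbf x}\|^2+c\,|\tilde{\mathbf x}(0)|^2.$$

Insert this into (13) and use $\mu_\phi\|\dot{\mathbf x}\|\le\|\dot{\mathbf z}\|\le3\sqrt\ell\,E$. ∎

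**Lemma 7.** Let $\Omega$ be regular, and suppose that one of the following holds:

- **(A)** $\tau\le\tau_0$, $\rho=\rho_0$, and $h_\epsilon$ satisfies (9) for some $\epsilon\in[0,\epsilon_0]$;
- **(B)** $\tau=0$, $\rho=\nu_0$, and the network fades slowly.

Then (4) holds with $M=c$ for as long as $\mathbf x$ stays in $\Omega^n$.

**Proof.** It suffices to show that $|\tilde{\mathbf x}(t)|\le ce^{-\rho t}\mathrm{err}(0)$. Indeed, $|\tilde{\mathbf z}|\le\ell_\phi|\tilde{\mathbf x}|$ and $|\mathbf g|\le\ell|\tilde{\mathbf x}|$, and (6) then bounds $\tilde{\mathbf y}$ because $\rho\le\gamma/4$.

(A) For $t\le T$, apply Grönwall's inequality to $\mathrm{err}(0)+\int_0^t(|\dot{\mathbf z}|+|\dot{\mathbf y}|)$. Now let $t\ge T$. Adding (9) to its version with $\mathbf x,\mathbf x'$ exchanged shows that $\nabla h$ is $\ell$-Lipschitz on $\Omega^n$. Hence

$$\int_0^te^{2\rho s}S\,ds\le\frac{\ell}{2(\gamma-2\rho)}\|\tilde{\mathbf x}\|^2\le\frac\ell\gamma\|\tilde{\mathbf x}\|^2.$$

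Together with (5) and $\mathcal D_\phi(\mathbf x^\star,\mathbf x)\le\frac{\ell_\phi}2|\tilde{\mathbf x}|^2$, this gives

$$2\rho\int_0^te^{2\rho s}V\,ds\le\rho\Big(\ell_\phi+\frac{4\ell}\gamma\Big)\|\tilde{\mathbf x}\|^2\le\frac{\|\tilde{\mathbf x}\|^2}{8C}.$$

Also $2\epsilon\le1/(8C)$ and $|\tilde{\mathbf x}||\mathbf b|\le|\tilde{\mathbf x}|^2/(8C)+2C|\mathbf b|^2$. By (11) and Lemma 6,

$$e^{2\rho t}V(t)+\tfrac12E^2\le\tfrac3{8C}\|\tilde{\mathbf x}\|^2+c\,\mathrm{err}(0)^2\le\tfrac38E^2+c\,\mathrm{err}(0)^2.$$

The claim follows from $V\ge\frac{\mu_\phi}2|\tilde{\mathbf x}|^2$.

(B) Split $\tilde{\mathbf x}$ and $\mathbf g$ at the point $\mathbf 1\otimes\bar x$. With $\xi$ as in Lemma 6, monotonicity and smoothness give $\langle\tilde{\mathbf x},\mathbf g\rangle\ge\mu\xi^2-2\ell\xi|\mathbf x_\perp|$. Therefore

$$|\tilde{\mathbf x}|^2\le\frac2\mu\langle\tilde{\mathbf x},\mathbf g\rangle+\frac{5\ell^2}{\mu^2}|\mathbf x_\perp|^2.$$

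Put $\sigma=\lambda\mu^2/(5\ell^2)\le\mu/2$. Since $\langle\tilde{\mathbf x},\mathbf g\rangle\ge0$, we get

$$\frac d{dt}\mathcal D_\phi(\mathbf x^\star,\mathbf x)=-\langle\tilde{\mathbf x},\mathbf g+\mathbf L\tilde{\mathbf x}+\tilde{\mathbf y}\rangle\le-\sigma|\tilde{\mathbf x}|^2-\langle\tilde{\mathbf x},\tilde{\mathbf y}\rangle.$$

The matrix $P(t)=e^{-\nu_0t}\mathbf L(t)^\dagger$ is nonincreasing. For Lipschitz $u$, it follows that $[u^\top Pu]_0^t\le2\int_0^tu^\top P\dot u$, as one sees by freezing $P$ on the cells of a partition and refining. Take $u=e^{3\nu_0t/2}\tilde{\mathbf y}$. Since $\sum_i\tilde y_i=0$, we have $\tilde{\mathbf y}^\top\mathbf L^\dagger\dot{\mathbf y}=\gamma\langle\tilde{\mathbf x},\tilde{\mathbf y}\rangle$, and so

$$-2\gamma\int_0^te^{2\rho s}\langle\tilde{\mathbf x},\tilde{\mathbf y}\rangle\,ds\le\frac{|\tilde{\mathbf y}(0)|^2+3\nu_0\|\tilde{\mathbf y}\|^2}\lambda.$$

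Let $\Lambda=\ell+\gamma\ell_\phi$. By (5) and (6), $\|\tilde{\mathbf y}\|\le\frac73\Lambda\|\tilde{\mathbf x}\|+\|\mathbf b\|$, so $\|\tilde{\mathbf y}\|^2\le6\Lambda^2\|\tilde{\mathbf x}\|^2+c\,\mathrm{err}(0)^2$. Combining these bounds,

$$e^{2\rho t}\mathcal D_\phi(\mathbf x^\star,\mathbf x(t))\le c\,\mathrm{err}(0)^2+\Big(\nu_0\ell_\phi+\frac{9\nu_0\Lambda^2}{\gamma\lambda}-\sigma\Big)\|\tilde{\mathbf x}\|^2.$$

The last coefficient is nonpositive, because $\ell_\phi\le\Lambda^2/(\gamma\lambda)$ and $10\nu_0\Lambda^2/(\gamma\lambda)=\sigma$. ∎

### 3.3 Sharpness of the Gain Conditions

The *$N$-fold copy* of an instance has $N$ agents with cost $f_i$ for each $i$, and backbone $I_N\otimes\mathcal L_0$. Copying leaves $x^\star$, $\mu$ and $\gamma^\star$ unchanged. From here on there are no delays.

**Theorem 8.**

- **(a)** Let Assumptions 1, 2, 4 and 5 hold, and let $\gamma>\gamma^\star$. On some $N$-fold copy there is a periodic network satisfying Assumption 3 for which the equilibrium is unstable. Its variable links are undirected and have unit weight. If the original backbone is connected, this network is connected at every instant.
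- **(b)** There is an absolute constant $c_0$ with the following property. For every sufficiently large $T$, there is an instance with $d=1$, $\phi(x)=x^2/2$, half of the costs zero and half equal to $x^2/2$, on an undirected network with $\bar a=3$, $\lambda=1/2$ and window $T$, whose equilibrium is not asymptotically stable at $\gamma=c_0/T^2$.

Together with Theorem 2(a), this shows that **a gain is stable on all copies and all networks satisfying Assumption 3 if and only if $\gamma\le\gamma^\star$.** For the instances in (b), formula (10) gives $\gamma_0=\Theta(T^{-2})$. Thus no bound independent of $n$ can improve the order in Theorem 2(b).

**Proof.** Both parts use the reflections $(R_ku)_j=u_{k-j}$ on $\mathbb Z_p$. The matrix $I-R_k$ is the Laplacian of the matching that pairs $j$ with $k-j$.

**(a)** *The network.* Index the copies by $(j,\alpha)\in\mathbb Z_p\times\{0,\dots,m\}$, where $p\ge3$. An edge between two copies joins their corresponding agents. At all times, join $(j,\alpha)$ to $(j\pm1,\alpha)$ and to $(j,\alpha')$ for every $\alpha'\ne\alpha$.

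One period consists of a rest phase of length $\Delta$, followed by bursts $k=1,\dots,p$ of length $m^{-1/2}$ each. In burst $k$, also join $(j,\alpha)$ to $(j',\alpha')$ whenever $j+j'=k$ in $\mathbb Z_p$, $j\ne j'$ and $\alpha\ne\alpha'$. If the backbone is disconnected, add during the bursts a fixed set of edges joining its components within each copy. All these edge sets are disjoint. The graph is connected during the bursts, so Assumption 3 holds with $T$ equal to the period.

*An invariant subspace.* Let $\mathcal P$ be the plane spanned by the functions $\cos(2\pi j/p)$ and $\sin(2\pi j/p)$. Let $P_k$ be the orthogonal projection in $\mathcal P$ onto $u_k(j)=\cos((2j-k)\pi/p)$. On $\mathcal P$ we have $I-R_k=2(I-P_k)$. Also $P_ku_{k-1}=\cos(\pi/p)\,u_k$ and $u_p=-u_0$, so

$$P_p\cdots P_1u_0=-\cos^p(\pi/p)\,u_0.\tag{14}$$

Linearize (3) in the coordinates $(\tilde{\mathbf x},\mathbf w)$. The states that do not depend on $\alpha$ and lie in $\mathcal P$ as functions of $j$ form an invariant subspace $\mathcal P\otimes\mathbb R^{2nd}$. They satisfy the zero-sum condition on $\mathbf y$. During the rest phase, the generator on this subspace is $I\otimes\mathbf A_\kappa$, where $\kappa=2-2\cos(2\pi/p)$ and

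$$\mathbf A_\kappa=\begin{bmatrix}\gamma I-\mathbf D(\mathbf H+\mathbf L_0+\kappa I)&\mathbf D\\ \gamma(\mathbf H-\gamma\mathbf D^{-1})&-\gamma I\end{bmatrix}.$$

During burst $k$, the generator is $-2m(I-P_k)\otimes\mathrm{diag}\{\mathbf D,0\}$ plus a matrix independent of $m$. The first term is symmetric and negative semidefinite. By variation of constants, the second changes the transition matrix by $O(m^{-1/2})$. As $m\to\infty$, the burst therefore applies $P_k$ to $\tilde{\mathbf x}$ and leaves $\mathbf w$ fixed.

*An unstable multiplier.* By (14), the limiting period map preserves $u_0\otimes\mathbb R^{2nd}$ and acts there as $\mathrm{diag}\{-\cos^p(\pi/p)I,\,I\}\,e^{\Delta\mathbf A_\kappa}$. As $p\to\infty$, this tends to $\mathbf Je^{\Delta\mathbf A_0}$, where $\mathbf J=\mathrm{diag}\{-I,I\}$. Now

$$(\mathbf Je^{\Delta\mathbf A_0})^2=I+2\Delta\,\mathrm{diag}\{\gamma I-\mathbf D(\mathbf H+\mathbf L_0),\,-\gamma I\}+O(\Delta^2).$$

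This matrix has an eigenvalue $1+2\Delta(\gamma-\gamma^\star)+o(\Delta)$. Choose $\Delta$ small, then $p$ large, then $m$ large. By continuity of eigenvalues, the linearized period map has spectral radius greater than one. The nonlinear period map is $C^1$ near the equilibrium, so the equilibrium is unstable by Lyapunov's indirect method.

**(b)** We prescribe a periodic trajectory and construct a network that produces it.

*The trajectory.* Fix a smooth, even, nonzero function $\psi$ that satisfies $\psi(s+\frac12)=-\psi(s)$ and vanishes on $[\frac18,\frac38]$. Implied constants below depend only on $\psi$. Let $\gamma=c_0/T^2$, take $T\ge c_0^2$ large, and take an even $p\ge T^2$. There are $p$ agents with cost $x^2/2$, whose states will stay at zero. For the $p$ agents with zero cost, indexed by $j\in\mathbb Z_p$, set

$$x_j(t)=\psi(s_j)+\frac{\psi'(s_j)}{2T},\qquad s_j=\frac jp-\frac tT.$$

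Let $q_j$ be the $T$-periodic solution of $\dot q_j=\gamma(x_j-q_j)$, and set $y=-\gamma(x-q)$. The vectors $x,q,y$ have zero sum because $x_{j+p/2}=-x_j$. The ratio $|x|^2/p$ is bounded away from zero for large $T$. Each $q_j$ has zero time average and derivative $O(\gamma)$, so $q_j=O(\gamma T)$.

Since $\dot y=-\gamma(\dot x+y)$, the pair $(x,y)$ solves (3) as soon as

$$\mathcal L(t)x=-(\dot x+y).\tag{15}$$

*The weights.* For $k=\lfloor2pt/T\rfloor$ we have $s_{k-j}=-s_j+O(1/p)$ modulo $1$. Hence $[(I-R_k)x]_j=\psi'(s_j)/T+O(T^{-2})$, while $\dot x_j=-\psi'(s_j)/T+O(T^{-2})$. The vector

$$e=-\dot x-(I-R_k)x-\gamma q$$

therefore has zero sum and entries $O(T^{-2}+\gamma^2T)=O(T^{-2})$. The symmetric matrix

$$B=\frac{ex^\top+xe^\top}{|x|^2}-\frac{e^\top x}{|x|^4}\,xx^\top$$

satisfies $Bx=e$ and $B\mathbf 1=0$, and its entries are $O(1/(pT^2))$. Fix $c_0$ so large that they are at most $\gamma/p$ in absolute value. Then $(I-R_k)+\gamma\Pi_p+B$ is the Laplacian of an undirected graph with degrees at most $1+2\gamma\le2$, and it satisfies (15).

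*Connectivity.* Whenever $s_j\in[\frac18,\frac38]+\frac12\mathbb Z$, join agent $j$ to every agent with cost $x^2/2$, with weight $1/p$. Both ends of each such link have $x=0$, so the trajectory is unchanged. All degrees are at most $3$.

Each of these links is active for half of every period. The averaged graph thus contains the complete bipartite graph with weights $1/(2p)$, which gives (2) with $\lambda=1/2$. The system is linear and has a nonzero periodic solution, so its equilibrium is not asymptotically stable. ∎

Part (a) also shows that the hypothesis of Theorem 3(b) is exact for $C^2$ data and $\mathcal L_0=0$, if the guarantee is to survive copying and linear perturbations of the costs. Indeed, suppose that $\nabla^2(f_i-\gamma\phi)$ has a negative eigenvalue at some point. Adding a linear term to the costs makes that point the minimizer, and then $\gamma>\gamma^\star$.

## 4 Examples

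Two small instances show divergence from the usual initialization $\mathbf y(0)=0$.

**An intermittent ring at unit gain.** Let $\gamma=1$, $\phi(x)=x^2/2$, $f_1=f_3=0$ and $f_2=f_4=x^2/2$. The ring on four agents is alternately off for time $3$ and on for time $\pi/2$. The states $\mathbf x=(x,0,-x,0)$, $\mathbf y=(y,0,-y,0)$ form an invariant plane, on which the period map is

$$e^{-\pi/2}\begin{bmatrix}-1&-1\\2&1\end{bmatrix}\begin{bmatrix}1&-3\\0&1\end{bmatrix}.$$

Its eigenvalues are $e^{-\pi/2}(-3\pm2\sqrt2)$, and one has modulus about $1.21$. The vector $(1,0)$ is not an eigenvector, so the solution starting there diverges exponentially. By Theorem 3(a), any gain $\gamma\le\gamma_0$ gives global exponential convergence on the same network.

**The entropy mirror map.** Let $\mathcal X=(-1,1)$ and $x=\tanh z$, which corresponds to negative entropy on a one-dimensional simplex. Take two agents with costs $x^2/2$, joined by a link of weight $a(t)\in\{1,1+\delta\}$. Here $\gamma^\star=1$, so every $\gamma\le1$ is locally exponentially stable. Nevertheless, *for every $\gamma>0$ and $\delta>0$, some switching signal produces an unbounded solution.*

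On antisymmetric states, the dynamics are $\dot z=-(1+2a)x-y$ and $\dot y=2\gamma ax$. For constant $a$, the energy $W_a=\log\cosh z+y^2/(4\gamma a)$ satisfies

$$0\ge\dot W_a=-(1+2a)x^2\ge-\frac3{2\gamma}|\dot y|.$$

Start with $y=0$, $z>0$ and $U=\log\cosh z$ large, and use $a=1+\delta$. Then $y$ increases until $z$ reaches zero. Its value $Y$ at that time satisfies

$$U-\frac{3Y}{2\gamma}\le\frac{Y^2}{4\gamma(1+\delta)}\le U.$$

Now switch to $a=1$. While $y>0$, the variable $z$ stays negative and $y$ decreases, so $W_1\ge Y^2/(4\gamma)-3Y/(2\gamma)>0$. This phase must end, since LaSalle's principle would otherwise force $W_1\to0$. When $y$ returns to zero,

$$\log\cosh z\ge(1+\delta)U-O(\sqrt U)\ge(1+\delta/2)U.$$

Repeating with signs reversed gives an unbounded solution. The switching times do not accumulate, because $\dot y$ is bounded. Thus the smoothness of $\phi$ in Theorem 3(a), or the convexity of $h_0$ in Theorem 3(b), cannot be replaced by a smaller gain.

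## 5 Conclusion

We extended the exponential convergence of distributed mirror descent with integral feedback from fixed undirected graphs to jointly connected balanced digraphs with small delays. The gains that are stable on all such networks and all copies of an instance are exactly those up to $\lambda_{\min}(\mathbf D(\mathbf H+\mathbf L_0))$. For merely convex local costs and a connectivity window $T$, the guaranteed range of gains has the optimal order $T^{-2}$.

Both lower bounds let the number of agents grow, so they do not determine the critical gain for a fixed number of agents. We do not claim that the rates or the delay bound are optimal. Unbalanced graphs, and delays that affect only one end of a link, are not covered, since they break the conservation of $\sum_i y_i$.

## References

- Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21, 1980.
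- A. Borovykh, N. Kantas, P. Parpas and G. A. Pavliotis. Stochastic mirror descent for convex optimization with consensus constraints. arXiv:2201.08642, 2022.
- Y. Chitour, P. Mason and D. Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. *SIAM Journal on Control and Optimization*, 59, 2021.
- T. Hatanaka, N. Chopra, T. Ishizaki and N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. *IEEE Transactions on Automatic Control*, 63, 2018.
- S. S. Kia, J. Cortés and S. Martínez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 55:254–264, 2015.
- M. Li, G. Chesi and Y. Hong. Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs. *IEEE Transactions on Automatic Control*, 2021. arXiv:1905.03468.
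- M. Li and M. Nagahara. Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions. arXiv:2410.02192, 2024.
- A. Nedić, A. Olshevsky and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- J. Qiu, Z. Zeng, L. Mei and J. Zhang. A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis. arXiv:2603.12838, 2026.
- Y. Sun, M. Fazlyab and S. Shahrampour. On centralized and distributed mirror descent: Convergence analysis using quadratic constraints. arXiv:2105.14385, 2021.
- Y. Sun and S. Shahrampour. Distributed mirror descent with integral feedback: Asymptotic convergence analysis of continuous-time dynamics. arXiv:2009.06747, 2020a.
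- Y. Sun and S. Shahrampour. Linear convergence of distributed mirror descent with integral feedback for strongly convex problems. arXiv:2011.12233, 2020b.
- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6:89–108, 1968.
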